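# The minimax AUROC for ranking independent candidate regulators from many short time courses with outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Liu, Wu and Zhang combined Huber's loss with the group LASSO to infer a gene network from time courses that share a topology but not their regulatory strengths. They assessed the method by the area under the ROC curve (AUROC). We ask what AUROC any method can guarantee in the presence of outliers.

**Results:** We consider one target gene with known self-regulation and no feedback. Its candidate regulators are independent, identically distributed and symmetric, with finite moments. The strengths are weak and have arbitrary signs, each time course has fixed length, and the number of time courses tends to infinity. The errors are standard normal, except for a known fraction $\varepsilon$ drawn from an arbitrary distribution. We find the exact limiting minimax AUROC and a score that attains it. The least favourable density is not Huber's. For two time points it has a closed form, which changes type at $\varepsilon=1-\sqrt{\pi/6}$. For every $\varepsilon>0$ and every fixed Huber threshold, we also construct smooth symmetric noise under which the Huber group LASSO path selects all false regulators before any true one.

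**Conclusions:** In this model Huber's loss loses its minimax property when it is combined with a group penalty. The optimal score is governed by second-order as well as ordinary Fisher information.

## Background

Time courses recorded under different conditions may share a regulatory network while differing in the strength of each edge. Liu, Wu and Zhang [1] treat the strengths of one edge as a group, penalize its Euclidean norm, and use Huber's loss to resist outliers. In their experiments this gives a larger AUROC than the ordinary group LASSO.

The classical reason to choose this loss is Huber's theorem [2]. The loss is minimax for estimating a common location under symmetric contamination of normal errors, because it corresponds to the contaminated density with least Fisher information $I(f)=\int f'^2/f$. The problem in [1] is different. Each dataset has its own strengths, and the aim is to decide which groups are nonzero.

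Support recovery and estimation by the group LASSO have a well-developed theory [3–5]. Recent work treats contamination of entire tasks [6] and adversarial corruption of linear dynamical systems [7]. These results do not identify a least favourable error distribution.

The closest work concerns weak random signals and random coefficients. There the locally optimal statistic for a given density is known to involve $f''/f$ [8–10]. Robust detectors of random signals were studied in [11,12]; see the survey [13]. The second-order information $J(f)=\int f''^2/f$ is also studied in [14,15], and [15] minimizes it under a moment constraint. We know of no earlier solution of the minimax problem for $J$, alone or combined with $I$, over the full contamination neighbourhood.

This paper solves that problem and uses the solution to determine the best guaranteed AUROC. The local likelihood and efficacy calculations follow [8–10], and the random-sign prior is standard [16]. The new contributions are the least favourable density, a score that is optimal against all contaminations including asymmetric ones, and the reversal of the Huber group LASSO path.

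The Model Section gives the assumptions and the Results Section states the theorems. The Conclusions Section discusses their scope. All proofs are in the Method Section.

## Model

The criterion of [1] separates over target genes, so we study one target with $p$ candidate regulators. There are $m$ datasets, each with $n+1$ time points. In dataset $k$ the target starts at a fixed value and satisfies

$$z_t(k)=\rho(k)z_{t-1}(k)+\sum_{j=1}^p a_j(k)x_{jt}(k)+e_t(k),\qquad t=1,\dots,n,$$

where $x_{jt}(k)$ is the level of candidate $j$ at time $t-1$. The coefficients $\rho(k)$ are known. With $y_t=z_t-\rho z_{t-1}$, the model is

$$y(k)=\sum_{j=1}^p a_j(k)x_j(k)+e(k)\in\mathbb R^n. \tag{1}$$

The following assumptions hold throughout.

1. The vectors $x_j(k)$ are independent copies of a vector $\xi\in\mathbb R^n$. All moments of $\xi$ are finite, and $-\xi$ has the same law as $\xi$.
2. The errors $e_t(k)$ are independent with common law $F$, and are independent of the candidates.
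3. The first of the following two constants is positive:

$$\alpha=\sum_t\operatorname{Var}(\xi_t^2),\qquad \beta=2\sum_{s\ne t}\operatorname{Var}(\xi_s\xi_t).$$

The coordinates of $\xi$ may be dependent. If the candidates are independent copies of a symmetric first-order autoregression, this is a special case of the model in [1]. For standard Gaussian white noise, $\alpha=2n$ and $\beta=2n(n-1)$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution. For $0<\varepsilon<1$, let

$$\mathcal F_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon F_0:\ F_0\text{ is any distribution on }\mathbb R\}.$$

The true regulators form an unknown set $S$ of size $d$, where $1\le d<p$. Fix $h>0$ and a sequence $\bar a_m\to0$ with $\bar a_m^2\ge h/\sqrt m$. Let $\mathcal A_m$ contain all arrays $a$ that vanish outside some such $S$ and satisfy

$$0<|a_j(k)|\le\bar a_m,\qquad \sum_{k=1}^m a_j(k)^2\ge h\sqrt m\qquad(j\in S).$$

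A method assigns a possibly randomized score $T_j$ to each candidate. Its expected AUROC for this target is

$$\operatorname{AUROC}(T;a,F)=\frac1{d(p-d)}\sum_{j\in S,\ l\notin S}\Big\{P(T_j>T_l)+\tfrac12P(T_j=T_l)\Big\}.$$

In all limits, $n$, $d$ and the law of $\xi$ are fixed.

Call a positive $C^2$ density $f$ *regular* if $E_f\mathcal M^2<\infty$, where

$$\mathcal M(y)=\sup_{|v|\le1}\frac{(f+|f'|+|f''|)(y+v)}{f(y)}.$$

Finite normal mixtures, including the simulated noise in [1], are regular. For such densities define

$$K(f)=\alpha J(f)+\beta I(f)^2.$$

## Results

### The least favourable density

For $b>0$ and $\tau\ge0$, put $c=b^4+\tau b^2$. Let $Q\ge0$ solve

$$v\,(Q^2)'(v)=\big(Q(v)+v^2\big)^2+\tau v^2-c\quad(0<v\le b),\qquad Q(b)=0. \tag{2}$$

Define $\psi$, $f$ and $u$ by

$$\psi(0)=0,\qquad \psi'=\min\{1,Q(|\psi|)\},$$

$$f(y)=(1-\varepsilon)\varphi(0)\exp\Big(-\int_0^y\psi\Big),\qquad u=\frac{f''}{f}=\psi^2-\psi'. \tag{3}$$

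These functions are shown to be well defined in the Method Section.

**Theorem 1.** *There are $b>0$ and $\tau\ge0$ such that*

$$\int f=1,\qquad \tau=\frac{2\beta}{\alpha}I(f). \tag{4}$$

*For any such pair, $f$ is the unique minimizer of $K$ among regular densities in $\mathcal F_\varepsilon$.*

Denote this density by $f_*$, and its information values by $I_*,J_*,K_*$. Its score function $\psi$ is bounded, continuously differentiable and strictly increasing. In particular, $f_*$ is not Huber's density.

### The minimax AUROC

Take $\psi$ and $u$ from $f_*$. Let $\bar\psi$ and $\bar u$ be their averages over all $mn$ responses, and let $\hat B$ be the empirical variance of the values of $\psi$. Put $\hat\eta=I_*/\hat B$, or $\hat\eta=0$ if $\hat B=0$. Suppressing $k$ in the summand, define

$$T_j^*=\sum_{k=1}^m\Big[\sum_t x_{jt}^2\{u(y_t)-\bar u\}+\hat\eta\sum_{s\ne t}x_{js}x_{jt}\{\psi(y_s)-\bar\psi\}\{\psi(y_t)-\bar\psi\}\Big]. \tag{5}$$

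The only tuning inputs are $\varepsilon$ and $\beta/\alpha$. Given $\psi$ and $u$, all scores can be computed in $O(mnp)$ operations.

**Theorem 2.** *Under the assumptions of the Model Section, with $p>d$ allowed to depend on $m$,*

$$\lim_{m\to\infty}\ \sup_T\ \inf_{a\in\mathcal A_m,\ F\in\mathcal F_\varepsilon}\operatorname{AUROC}(T;a,F)=\Phi\Big(h\sqrt{K_*/8}\Big). \tag{6}$$

*The score $T^*$ attains this limit. No method has a larger limiting guarantee even if the error density is known to be $f_*$.*

The supremum includes every choice of loss, penalty, tuning rule and resampling scheme. In particular, it includes the stability selection scores of [1].

### A closed form for two time points

If $n=1$, then $\beta=\tau=0$ and $K_*=\alpha J_*$. Put $\varepsilon_c=1-\sqrt{\pi/6}\approx0.276$.

**Theorem 3.** *Let $n=1$. If $\varepsilon<\varepsilon_c$, let $\kappa>0$ be the unique solution of*

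$$\frac1{1-\varepsilon}=2\Phi(\kappa)-1+\frac{6\varphi(\kappa)}{2\kappa+r},\qquad r=\sqrt{\kappa^2+3}, \tag{7}$$

*and put $\zeta_0=(2\kappa+r)/3$ and $b=\sqrt{r\zeta_0}$. If $\varepsilon\ge\varepsilon_c$, put $\kappa=0$, $b=(1-\varepsilon)\sqrt{6/\pi}$ and $\zeta_0=b/\sqrt3$.*

*Then $f_*=(1-\varepsilon)\varphi$ on $[-\kappa,\kappa]$. Outside this interval it continues as a constant multiple of*

$$\tanh(v)\operatorname{sech}^2(v),\qquad v=\tfrac b2(|y|-\kappa)+\operatorname{artanh}(\zeta_0/b).$$

*Moreover,*

$$J_*=\begin{cases}2(1-\varepsilon)\Big[2\Phi(\kappa)-1+\dfrac{r^3-\kappa^3-9\kappa}{9}\,\varphi(\kappa)\Big],&\varepsilon<\varepsilon_c,\\[2mm] 12(1-\varepsilon)^4/\pi^2,&\varepsilon\ge\varepsilon_c.\end{cases} \tag{8}$$

Thus the Gaussian centre shrinks to a single point at $\varepsilon_c$. In Huber's problem it has positive length for every $\varepsilon<1$.

**Table 1. Rounded values from Theorem 3.**

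| $\varepsilon$ | $\kappa$ | $b$ | $J_*$ |
|---|---|---|---|
| 0.05 | 0.94 | 1.59 | 1.15 |
| 0.10 | 0.60 | 1.36 | 0.85 |
| 0.20 | 0.21 | 1.12 | 0.50 |
| 0.30 | 0 | 0.97 | 0.29 |

Since $J(\varphi)=2$, worst-case contamination of 20% multiplies the number of two-point time courses needed for a given AUROC by about four.

### The Huber group LASSO

Let $H_\delta$ be the Huber loss of [1], so that $H_\delta'/2$ is $\chi_\delta(y)=\max\{-\delta,\min\{y,\delta\}\}$. After rescaling $\lambda$, the Huber group LASSO for (1) minimizes

$$\frac1{2m}\sum_{k,t}H_\delta\Big(y_t(k)-\sum_j\tilde a_j(k)x_{jt}(k)\Big)+\lambda\sum_j\Big(\frac1m\sum_k\tilde a_j(k)^2\Big)^{1/2}. \tag{9}$$

A minimizer *selects* $j$ if its $j$th group is nonzero. The *path score* of $j$ is the supremum of the values of $\lambda$ at which some minimizer selects $j$, or zero if there are none.

**Theorem 4.** *Fix $p$ and $\delta>0$. Let the errors have a symmetric regular density $f$ with finite mean, and suppose that*

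$$4\delta f(\delta)>2A_\delta+\frac\beta\alpha A_\delta^2,\qquad A_\delta=\int_{-\delta}^{\delta}f. \tag{10}$$

*Let all true strengths have the same sufficiently small modulus $\theta>0$, with arbitrary signs. Then there are $0<\lambda'<\lambda''$ such that, almost surely for all large $m$:*

1. *No minimizer of (9) selects a true regulator at any $\lambda\ge\lambda'$.*
2. *Every minimizer selects exactly the complement of $S$ for $\lambda\in[\lambda',\lambda'']$.*

*For every $0<\varepsilon<1$, these conditions on $f$ are met by*

$$(1-\varepsilon)N(0,1)+\tfrac\varepsilon2N(\delta,\sigma^2)+\tfrac\varepsilon2N(-\delta,\sigma^2)$$

*when $\sigma$ is sufficiently small.*

Let $\theta$ decrease to zero sufficiently slowly with $m$. A diagonal argument then gives instances on which the path score has AUROC tending to **0**. On the same instances $T^*$ has AUROC tending to **1**, by Theorem 2 with arbitrarily large $h$.

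The threshold in [1] is $\max(1.345\hat\sigma,1)$, with $\hat\sigma$ computed from least absolute deviation residuals. If $p\ge n$ and $\xi$ has a density, an unpenalized fit of (1) has zero residuals. The rule then returns $\delta=1$, which Theorem 4 covers.

Replacing Huber's loss by another convex loss does not reach the optimum either.

**Proposition 5.** *Let $p=2$ and $d=1$, and suppose that $\xi$ has a density. There is $\varrho<1$ with the following property. Replace $H_\delta/2$ in (9) by any fixed nonnegative, nonconstant, differentiable convex loss whose derivative $\chi$ satisfies $E_{f_*}\chi^4<\infty$. Then its path score $T$ satisfies*

$$\limsup_{m\to\infty}\inf_{a\in\mathcal A_m}\operatorname{AUROC}(T;a,f_*)\le\Phi\Big(\varrho h\sqrt{K_*/8}\Big).$$

## Conclusions

For independent candidates and many short time courses, (6) gives the exact limit on improving the worst-case AUROC of the method in [1]. The group penalty squares the gradient of the loss, so it uses $\chi_\delta^2$ where the optimal score uses $\psi^2-\psi'$. The first function has concave corners at $\pm\delta$, and errors near those corners reverse the evidence for an edge. The corners of the second function are convex.

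The upper bound on AUROC also holds for any larger class of networks containing this model. Attainment is not proved for correlated candidates, feedback or unknown self-regulation. Theorem 4 concerns the solution path and makes no claim about its bootstrap average. It does not conflict with the experiments in [1], which use few datasets.

## Method

### Construction of the least favourable density

**Lemma 6.** *Equation (2) has a unique solution. The function $Y=Q^2$ extends to a $C^1$ function on $[0,b]$ with $Y(0)=c$. On $[0,b)$ we have $Y>0$, $Y'<0$ and $Q(v)=O(b-v)$. Also,*

$$Y(v)=c-v\Big[\frac cb+\int_v^b\{2Q(t)+t^2+\tau\}\,dt\Big]. \tag{11}$$

*When extended by zero beyond $b$, the function $Y$ depends continuously on $(b,\tau)$ in the uniform norm.*

*Proof.* Write (2) as an equation for $Y$, with $Q=\sqrt{Y_+}$. Its right side is continuous, nondecreasing in $Y$, and of at most linear growth. Peano's theorem gives a solution backwards from $b$ on all of $(0,b]$. The squared difference of two solutions is nondecreasing and vanishes at $b$, which proves uniqueness.

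Put $\bar Q(v)=\sqrt{c-\tau v^2}-v^2$. This Lipschitz function has negative derivative on $(0,b)$ and vanishes at $b$. The sign of $Y'$ is that of $Q-\bar Q$.

If $Y\le0$ at a point of $(0,b)$, then $Y$ strictly decreases from there on, contradicting $Y(b)=0$. If $Y\ge\bar Q^2$ at such a point, then $Y-\bar Q^2$ strictly increases from there on, which is again a contradiction. Hence $0<Q<\bar Q$ and $Y'<0$ on $(0,b)$.

Equation (2) gives $((Y-c)/v)'=2Q+v^2+\tau$. Integration yields (11), and with it the assertions at zero.

Finally, (11) and $Q\le\sqrt c$ bound $Y'$ locally uniformly in $(b,\tau)$. Along a convergent parameter sequence, every uniform subsequential limit satisfies (11), and hence (2). The Arzelà–Ascoli theorem and uniqueness give continuity. ∎

Consequently, $v\mapsto\int_0^v dt/\min\{1,Q(|t|)\}$ is an increasing bijection from $(-b,b)$ to $\mathbb R$. Its inverse is $\psi$.

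Let $\kappa$ solve $Q(\kappa)=1$ if $c>1$, and put $\kappa=0$ otherwise. Then $\psi(y)=y$ on $[-\kappa,\kappa]$. On $(\kappa,\infty)$, the function $\psi$ is smooth and $\psi''=Y'(\psi)/2$. Therefore $\psi$, $\psi'$ and $u$ are bounded and Lipschitz. Since $\psi'\le1$,

$$f\ge(1-\varepsilon)\varphi,\qquad\text{with equality on }[-\kappa,\kappa]. \tag{12}$$

If $\int f=1$, it follows that $f$ is a regular density in $\mathcal F_\varepsilon$.

The next identity is used both to minimize $K$ and to control arbitrary contamination.

**Lemma 7.** *Suppose that $\int f=1$, and put*

$$w=\tfrac12\{u^2-\tau(2\psi'-\psi^2)-c\}.$$

*In the sense of distributions, $u''=w+\nu$, where $\nu$ is a finite nonnegative measure on $[-\kappa,\kappa]$. For a distribution $F$, let*

$$C_F=E_Fw+(1-\varepsilon)\int\varphi\,d\nu.$$

*Then, for every $F$,*

$$2C_F-E_Fu^2+\tau(2E_F\psi'-E_F\psi^2)=J(f)+\tau I(f). \tag{13}$$

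*Proof.* On $(\kappa,\infty)$, equation (2) reads $2\psi\psi''=(\psi'+\psi^2)^2+\tau\psi^2-c$. Equivalently,

$$2\psi u'=c-u^2-\tau\psi^2. \tag{14}$$

Differentiate and use $\psi'+u=\psi^2$. This gives $u''=-\psi u'-\tau\psi'$, which equals $w$ by (14). The negative half-line follows by symmetry.

On $(-\kappa,\kappa)$ we have $u''=2$, whereas

$$2w=(y^2-1)^2-2\tau+\tau y^2-c\le(1+\kappa^2)^2+\tau\kappa^2-c=\kappa Y'(\kappa)<0.$$

If $\kappa>0$, then $u'$ jumps by $-Y'(\kappa)/2>0$ at each of $\pm\kappa$. If $\kappa=0$, it jumps by $-Y'(0)>0$ at zero. This proves the assertion about $\nu$.

By the definition of $w$, the left side of (13) does not depend on $F$. Evaluate it at $f$. Integration by parts and (12) give

$$C_f=\int uf''=J(f)=E_fu^2,\qquad E_f\psi'=E_f\psi^2=I(f).$$

This proves (13). ∎

*Proof of Theorem 1.* For arbitrary $(b,\tau)$, put

$$Z=\int f,\qquad \bar I=Z^{-1}\int\psi^2f=Z^{-1}\int\psi'f\in(0,1].$$

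By Lemma 6, $\psi$ depends pointwise continuously on the parameters. The bound $f(y)\le\varphi(0)e^{-\psi(1)(|y|-1)}$ then shows that $Z$ and $\bar I$ are continuous.

Restrict $\tau$ to $[0,1+2\beta/\alpha]$. Since $|\psi|\le b$, we have $Z\ge2(1-\varepsilon)\varphi(0)/b>1$ for small $b$.

As $b\to\infty$, the bracket in (11) is $O(b^3)$ while $c\ge b^4$. Thus $\kappa\to\infty$ uniformly in $\tau$, and for large $b$,

$$Z\le(1-\varepsilon)\{1+2\varphi(\kappa)/\kappa\}<1.$$

Also, $\tau-2\beta\bar I/\alpha$ is nonpositive at the lower endpoint for $\tau$ and positive at the upper endpoint. The Poincaré–Miranda theorem [17] states that two continuous functions on a rectangle have a common zero if each has opposite weak signs on its own pair of opposite sides. It gives (4).

Now let $g\in\mathcal F_\varepsilon$ be regular. Since $g,g',g''$ are integrable, $g$ and $g'$ vanish at infinity. Integration by parts gives

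$$\int ug''=E_gw+\int g\,d\nu\ge C_g.$$

Expanding squares, we obtain

$$J(g)\ge2C_g-E_gu^2+E_g(g''/g-u)^2,\qquad I(g)\ge2E_g\psi'-E_g\psi^2.$$

Combine these with $I(g)^2\ge2I(f)I(g)-I(f)^2$, (4) and (13). The result is

$$K(g)\ge K(f)+\alpha E_g(g''/g-u)^2.$$

If $K(g)=K(f)$, then $g''=ug$. The Wronskian $g'f-gf'$ is then constant and vanishes at infinity. Thus $g/f$ is constant, and $g=f$. ∎

### Solution for two time points

*Proof of Theorem 3.* Let $\zeta(y)=b\tanh\{b(y-y_0)/2\}$, so that $\zeta'=(b^2-\zeta^2)/2$. Where $\zeta\ge b/\sqrt3$, set

$$\psi=\frac{3\zeta^2-b^2}{2\zeta}.$$

Direct differentiation gives $u=3\zeta^2-2b^2$ and $2\psi u'=b^4-u^2$, which is (14) with $\tau=0$. As $\zeta$ increases from $b/\sqrt3$ to $b$, the function $\psi$ increases from $0$ to $b$, and $\psi'\to0$. By uniqueness in Lemma 6, this describes the tail in (3) for a suitable $y_0$.

On that tail, $f$ is proportional to $\zeta(b^2-\zeta^2)=(\zeta^2)'$. This is the asserted shape. With $\zeta_0=\zeta(\kappa)$, it also gives

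$$\int_\kappa^\infty f=f(\kappa)/\zeta_0.$$

If $b>1$, the conditions $\psi(\kappa)=\kappa$ and $u(\kappa)=\kappa^2-1$ become

$$b^2=\zeta_0(3\zeta_0-2\kappa),\qquad(3\zeta_0-2\kappa)^2=\kappa^2+3.$$

These give the stated $\zeta_0$ and $b$, and normalization gives (7).

The right side of (7) has derivative $2\varphi(\kappa)\{\zeta_0(\zeta_0-\kappa)-d\zeta_0/d\kappa\}/\zeta_0^2$. This is negative because

$$\zeta_0(\zeta_0-\kappa)=\frac{2\kappa+r}{3(\kappa+r)}<\frac23\le\frac{d\zeta_0}{d\kappa}.$$

The right side therefore decreases from $\sqrt{6/\pi}$ to $1$. So (7) has a positive root exactly when $\varepsilon<\varepsilon_c$, and the root is unique.

If $b\le1$, then $\kappa=0$ and $\zeta_0=b/\sqrt3$. Normalization gives $b=(1-\varepsilon)\sqrt{6/\pi}$, which is at most $1$ exactly when $\varepsilon\ge\varepsilon_c$.

On the tail, $f$ is proportional to $u'$. Hence $u(e)$, conditional on $e>\kappa$, is uniform between $u_0=u(\kappa)$ and $b^2$. Adding the central integral of $(y^2-1)^2\varphi$ gives

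$$J_*=2(1-\varepsilon)\Big[2\Phi(\kappa)-1-(\kappa^3+\kappa)\varphi(\kappa)+\varphi(\kappa)\frac{b^4+b^2u_0+u_0^2}{3\zeta_0}\Big].$$

In the first case $u_0=\zeta_0(2\kappa-r)$, and the last fraction equals $(r^3+8\kappa^3)/9$. In the second case $u_0=-b^2$, so $J_*=b^4/3$. This proves (8). ∎

### The bound for all methods

For two candidates, labelled 1 and 2, put $\Delta=x_1x_1^T-x_2x_2^T$. Then $E\Delta=0$ and $E\Delta_{st}^2=2\operatorname{Var}(\xi_s\xi_t)$.

Let $g_1(e_t)$ and $g_2(e_t)$ be centred and square integrable. The variables $g_1(e_t)$ and the products $g_2(e_s)g_2(e_t)$, $s<t$, are mutually uncorrelated. Therefore

$$E\Big[\sum_t\Delta_{tt}g_1(e_t)+\eta\sum_{s\ne t}\Delta_{st}g_2(e_s)g_2(e_t)\Big]^2=2\{\alpha Eg_1^2+\beta\eta^2(Eg_2^2)^2\}. \tag{15}$$

**Lemma 8.** *For every regular density $f$,*

$$\limsup_{m\to\infty}\sup_T\inf_{a\in\mathcal A_m}\operatorname{AUROC}(T;a,f)\le\Phi\Big(h\sqrt{K(f)/8}\Big).$$

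*Proof.* Put $\theta^2=h/\sqrt m$. For $j\in S$, take $a_j(k)=\theta\sigma_j(k)$ with independent uniform signs. Let $P_S$ be the resulting law of the data, and $P_0$ the law with no regulators. The likelihood ratio of one dataset is

$$L_S=E_\sigma\Lambda\Big(\theta\sum_{j\in S}\sigma_jx_j\Big),\qquad\Lambda(v)=\prod_t\frac{f(y_t-v_t)}{f(y_t)}.$$

Replace $L_S$ by $1$ when $\theta\sum_{j\in S}\|x_j\|_\infty>1$. This event depends only on the candidates and has probability $o(1/m)$. The modified ratio is still a density, and the law of all $m$ datasets changes by $o(1)$ in total variation.

The Hessian $\Omega=\nabla^2\Lambda(0)$ has diagonal entries $(f''/f)(y_t)$ and off-diagonal entries $(f'/f)(y_s)(f'/f)(y_t)$. Put $W_j=x_j^T\Omega x_j$.

Averaging over signs removes the linear term of Taylor's formula. For $\|v\|_\infty\le1$, the entries of $\nabla^2\Lambda(v)$ are bounded by $\prod_t\mathcal M(y_t)$. Dominated convergence gives

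$$\sqrt m(L_S-1)\longrightarrow g_S:=\frac h2\sum_{j\in S}W_j\quad\text{in }L^2(P_0).$$

Dividing by $\sqrt{L_S}+1$ shows that $\sqrt m(\sqrt{L_S}-1)\to g_S/2$ in $L^2(P_0)$. By [18, Lemma 25.14], this convergence implies $E_0g_S=0$ and

$$\sum_k\log L_S(k)=m^{-1/2}\sum_kg_S(k)-\tfrac12E_0g_S^2+o_{P_0}(1). \tag{16}$$

Obtain $S'$ from $S$ by replacing $j\in S$ with $l\notin S$. By (15), $E_0(g_S-g_{S'})^2=h^2K(f)/2$. By (16), the two product likelihood ratios converge jointly in law to those of two Gaussian shifts at this squared distance. Fatou's lemma, applied to their minimum, yields

$$\limsup_m\operatorname{TV}(P_S,P_{S'})\le2\Phi\Big(h\sqrt{K(f)/8}\Big)-1.$$

This total variation distance depends on neither $p$ nor the labels.

For any scores, with ties counted as one half,

$$P_S(T_j>T_l)+P_{S'}(T_l>T_j)\le1+\operatorname{TV}(P_S,P_{S'}).$$

Average over all triples $(S,j,l)$. The left side averages to twice the mean AUROC under a prior on $\mathcal A_m$, which proves the lemma. ∎

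### Analysis of the optimal score

Consider one dataset with $1\in S$ and $2\notin S$. Suppose that all strengths have modulus at most $\bar a\le1$, and put $\mu_t=\sum_ja_jx_{jt}$.

**Lemma 9.** *The following hold, with constants depending only on $n$, $d$, the law of $\xi$ and the Lipschitz constants involved.*

1. *If $G''$ is Lipschitz, then $\sum_tE[\Delta_{tt}G(\mu_t)]=\tfrac12a_1^2\{\alpha G''(0)+O(\bar a)\}$.*
2. *If $G$ is convex and Lipschitz, then $E[\Delta_{tt}G(\mu_t)]\ge0$.*
3. *If $g$ and $g'$ are Lipschitz, then $E[\Delta_{st}g(\mu_s)]=O(a_1^2)$, and*

$$\sum_{s\ne t}E[\Delta_{st}g(\mu_s)g(\mu_t)]=\tfrac12a_1^2\{\beta g'(0)^2+O(\bar a+|g(0)|)\}.$$

*Proof.* The vector $R=\mu-a_1x_1$ is independent of $(x_1,x_2)$, and each of its moment norms is $O(\bar a)$. Expand about $R$. Terms of degree zero or one in $a_1x_1$ have zero expectation, because $\Delta$ is centred and even in $x_1$. Also,

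$$E[\Delta_{st}x_{1s}x_{1t}]=\operatorname{Var}(\xi_s\xi_t).$$

In part 1, the quadratic term is $\tfrac12a_1^2\operatorname{Var}(\xi_t^2)EG''(R_t)$ and the remainder is $O(|a_1|^3)$.

For part 3, use $g(\mu_s)=g(R_s)+a_1x_{1s}g'(R_s)+O(a_1^2x_{1s}^2)$, which gives the first assertion. In the product, the two linear terms contribute $a_1^2\operatorname{Var}(\xi_s\xi_t)E[g'(R_s)g'(R_t)]$. Each remainder is multiplied by a factor whose moment norms are $O(\bar a+|g(0)|)$. This gives the second assertion.

For part 2, let $\bar G(v)=\tfrac12E\{G(R_t+v)+G(R_t-v)\}$. This function is even and convex, so it is nondecreasing in $|v|$. By symmetry, the expectation in question is $\operatorname{Cov}(\xi_t^2,\bar G(a_1\xi_t))$. This is nonnegative because both arguments are nondecreasing functions of $|\xi_t|$. ∎

*Proof of Theorem 2.* Lemma 8 with $f=f_*$ gives the upper bound. For attainment, take arbitrary sequences $F=F_m\in\mathcal F_\varepsilon$ and $a\in\mathcal A_m$, and any pair labelled so that $1\in S$ and $2\notin S$. All estimates below are uniform in these choices and in $k$.

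*Step 1: an inequality for every contamination.* Put

$$A=E_F\psi',\qquad B=\operatorname{Var}_F\psi,\qquad\eta=I_*/B,$$

$$N=\alpha C_F+\beta\eta A^2,\qquad D=\alpha\operatorname{Var}_Fu+\beta I_*^2.$$

Both $B$ and $D$ are bounded above. They are also bounded away from zero, since $\operatorname{Var}_F\ge(1-\varepsilon)\operatorname{Var}_\Phi$. Using $A^2/B\ge2A-B\ge2A-E_F\psi^2$, followed by (4) and (13), we get

$$\begin{aligned}2N-D&\ge\alpha(2C_F-E_Fu^2)+2\beta I_*(2A-E_F\psi^2)-\beta I_*^2\\&=\alpha(J_*+\tau I_*)-\beta I_*^2=K_*.\end{aligned}$$

Hence

$$N\ge(K_*+D)/2\ge\sqrt{K_*D}. \tag{17}$$

*Step 2: means.* For dataset $k$, define

$$U_k=\sum_t\Delta_{tt}\{u(y_t)-E\bar u\},\qquad V_k=\sum_{s\ne t}\Delta_{st}\{\psi(y_s)-E\bar\psi\}\{\psi(y_t)-E\bar\psi\}.$$

Lipschitz continuity gives $E\bar u=E_Fu+o(1)$ and $E\bar\psi=E_F\psi+o(1)$. Condition on the candidates and apply Lemma 9(3) to $g(v)=E_F\psi(e+v)-E\bar\psi$. This gives

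$$EV_k=\tfrac12a_1(k)^2\{\beta A^2+o(1)\}.$$

For $U_k$, write $u=u_1+u_2$ with $u_2(y)=\tfrac12\int|y-v|\,\nu(dv)$. Both summands are Lipschitz, $u_2$ is convex, and $u_1''=w$ is bounded and Lipschitz. Split $E_F\{u(e+v)-u(e)\}$ as $G_1(v)+G_2(v)$, where

$$G_2(v)=\varepsilon E_{F_0}\{u_2(e+v)-u_2(e)\}.$$

The function $G_2$ is convex and Lipschitz. The remaining part satisfies

$$G_1''(v)=E_Fw(e+v)+(1-\varepsilon)\int\varphi(y-v)\,\nu(dy).$$

This is uniformly Lipschitz and equals $C_F$ at zero. Lemma 9(1) and (2) now give

$$E(U_k+\eta V_k)\ge\tfrac12a_1(k)^2\{N+o(1)\}. \tag{18}$$

*Step 3: fluctuations.* Replacing $y$ by $e$, and the centring constants by $E_Fu$ and $E_F\psi$, changes $U_k+\eta V_k$ by $o(1)$ in $L^2$. By (15), its variance is $2D+o(1)$. These variables are independent and have bounded fourth moments. Lyapunov's theorem gives

$$Z_m:=\frac{\sum_k\{U_k+\eta V_k-E(U_k+\eta V_k)\}}{\sqrt{2mD}}\ \Rightarrow\ N(0,1).$$

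*Step 4: estimated constants.* Put $M=\sum_ka_1(k)^2\ge h\sqrt m$. Boundedness and independence across datasets show that $\bar u-E\bar u$, $\bar\psi-E\bar\psi$ and $\hat\eta-\eta$ are $o_P(1)$.

Thus $T_1^*-T_2^*$ differs from $\sum_k(U_k+\eta V_k)$ by a linear combination, with $o_P(1)$ coefficients, of

$$\sum_{k,t}\Delta_{tt},\qquad\sum_kV_k,\qquad\sum_{k,\,s\ne t}\Delta_{st},\qquad\sum_{k,\,s\ne t}\Delta_{st}\{\psi(y_s)-E\bar\psi\}.$$

Each sum has mean $O(M)$ by Lemma 9, and variance $O(m)$. The difference is therefore $o_P(M)$. With (17) and (18), this yields

$$\frac{T_1^*-T_2^*}{\sqrt{2mD}}\ge\frac M{\sqrt m}\Big\{\sqrt{K_*/8}+o_P(1)\Big\}+Z_m.$$

It follows that $\liminf_mP(T_1^*>T_2^*)\ge\Phi(h\sqrt{K_*/8})$. The sequences and the pair were arbitrary, so (6) holds. ∎

### Analysis of the group LASSO path

*Proof of Theorem 4.* We reduce (9) to a problem in $p$ variables, using a Huber version of the multiple kernel formulation of the group LASSO [19]. For one dataset and $\omega\in[0,\infty)^p$, put

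$$\mathcal V(\omega)=\max_{\|q\|_\infty\le\delta}\Big\{2q^Ty-\|q\|_2^2-\sum_j\omega_j(x_j^Tq)^2\Big\}.$$

The unique maximizer $q(\omega)$ is continuous in $\omega$ and is characterized by

$$q=\chi_\delta\Big(y-\sum_j\omega_jx_jx_j^Tq\Big).$$

The function $\mathcal V$ is nonnegative and convex, with continuous partial derivatives $-(x_j^Tq(\omega))^2$. Let $\mathcal V_m$ be its average over the datasets.

Given a minimizer $\tilde a$ of (9), let $q(k)$ be its clipped residual vectors and put $\omega_j=\lambda^{-1}\{m^{-1}\sum_k\tilde a_j(k)^2\}^{1/2}$. The optimality conditions give

$$\tilde a_j(k)=\omega_jx_j(k)^Tq(k),\qquad \frac1m\sum_k\{x_j(k)^Tq(k)\}^2\le\lambda^2,$$

with equality when $\omega_j>0$. Hence $\omega$ minimizes $\mathcal V_m(\omega)+\lambda^2\sum_j\omega_j$, and its support is the selected set.

Changing the signs of $a_j(k)$ and $x_j(k)$ together leaves $\mathcal V$ unchanged. The terms of $\mathcal V_m$ are therefore independent and identically distributed. Put $\Gamma_j(\omega)=E(x_j^Tq(\omega))^2=-\partial_jE\mathcal V(\omega)$.

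We next show that $E\mathcal V$ is strictly convex. When $\|y\|_2<\delta$, the constraint on $q$ is inactive and

$$\mathcal V(\omega)=y^T\Sigma^{-1}y,\qquad\Sigma=\mathrm{Id}+\sum_j\omega_jx_jx_j^T.$$

In a direction $v\ne0$, its second derivative is $2\|\Sigma^{-1/2}\Xi\Sigma^{-1}y\|_2^2$, where $\Xi=\sum_jv_jx_jx_j^T$. The diagonal entries of $\Xi$ have total variance $\alpha\|v\|_2^2>0$, so $\Xi\ne0$ with positive probability. Given the candidates, $y$ has an everywhere positive density. Strict convexity follows.

Thus $E\mathcal V(\omega)+\lambda^2\sum_j\omega_j$ has a unique minimizer $\omega(\lambda)$. It is locally bounded, and hence continuous, for $\lambda>0$.

For $1\in S$ and $2\notin S$, apply Lemma 9 with $G(v)=E\chi_\delta(e+v)^2$ and $g(v)=E\chi_\delta(e+v)$. The Lipschitz conditions hold because $f$ and $f'$ are bounded. We have $g(0)=0$, $g'(0)=A_\delta$ and $G''(0)=2A_\delta-4\delta f(\delta)$. Therefore

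$$\Gamma_1(0)-\Gamma_2(0)=\tfrac12\theta^2\big[\alpha\{2A_\delta-4\delta f(\delta)\}+\beta A_\delta^2+O(\theta)\big].$$

By (10), this is negative for small $\theta$.

Put $\lambda_0^2=\Gamma_2(0)$. Then $\omega(\lambda)=0$ exactly when $\lambda\ge\lambda_0$. By continuity, there is $\lambda'\in(0,\lambda_0)$ such that

$$\Gamma_j(\omega(\lambda))<\lambda^2\qquad(j\in S,\ \lambda\ge\lambda'). \tag{19}$$

The coordinates of $\omega(\lambda)$ in $S$ therefore vanish on this range. By uniqueness and exchangeability, the other coordinates are equal. They are all positive on $[\lambda',\lambda'']$, for any fixed $\lambda''\in(\lambda',\lambda_0)$.

The functions $\mathcal V$ and $|\partial_j\mathcal V|$ have integrable envelopes $2\delta\|y\|_1$ and $\delta^2\|x_j\|_1^2$. The uniform strong law gives almost sure convergence of $\mathcal V_m$ and its gradient on compact sets. Empirical minimizers satisfy $\lambda^2\sum_j\omega_j\le\mathcal V_m(0)$. By compactness and uniqueness, they converge to $\omega(\lambda)$ uniformly for $\lambda\in[\lambda',\lambda_0+1]$.

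Both (19) and the positivity of the false coordinates consequently hold for the empirical problem when $m$ is large. For $\lambda>\lambda_0+1$, the gradient at zero shows that zero is eventually the only minimizer. This proves assertions 1 and 2.

Finally, the stated normal mixture has $f(\delta)\ge\varepsilon/(2\sigma\sqrt{2\pi})$. Since $A_\delta\le1$, it satisfies (10) for small $\sigma$. ∎

*Proof of Proposition 5.* Put $\hat\Gamma_j=m^{-1}\sum_k\{x_j(k)^T\chi(y(k))\}^2$. Zero is a minimizer exactly when $\lambda^2\ge\max_j\hat\Gamma_j$.

Along a segment of minimizers the convex loss is affine, so its gradient is the same at all minimizers. By compactness, this gradient varies continuously with $\lambda>0$. Hence, if $\hat\Gamma_1\ne\hat\Gamma_2$, the candidate with the larger value has the strictly larger path score.

Use the notation of Lemma 8 with $f=f_*$ and $S=\{1\}$. The difference $\hat\Gamma_1-\hat\Gamma_2$ is the average of

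$$X=\sum_{s,t}\Delta_{st}\chi(y_s)\chi(y_t),$$

which is centred under $P_0$. Since $\xi$ has a density, no nonzero quadratic form in $\xi$ is almost surely constant. There is therefore $c_0>0$ with $E\{\operatorname{tr}(\Delta C)\}^2\ge c_0\sum_{s,t}C_{st}^2$ for all symmetric matrices $C$. In particular, $0<E_0X^2<\infty$. Moreover, for every $v\ge0$,

$$E_0\{vX-(W_1-W_2)\}^2\ge c_0E_{f_*}(v\chi^2-u)^2\ge c_0E_{f_*}\min(u,0)^2=:c_1.$$

Here $c_1>0$ because $u(0)<0$, and $c_1$ does not depend on the loss. Since $E_0(W_1-W_2)^2=2K_*$, the correlation of $X$ with $W_1-W_2$ is at most

$$\varrho=\sqrt{1-c_1/(2K_*)}<1.$$

Given (16), Le Cam's third lemma [18, Example 6.7] shows that, under $P_S$, the sum $m^{-1/2}\sum_kX(k)$ is asymptotically normal with variance $E_0X^2$ and mean $E_0[Xg_S]$. Exchanging the two candidates shows that this mean is $\tfrac h4E_0[X(W_1-W_2)]$.

The ratio of mean to standard deviation is thus at most $\varrho h\sqrt{K_*/8}$. The infimum over $\mathcal A_m$ is at most the average over random signs, which proves the proposition. ∎
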